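# A Short Martingale Proof of the Error Bound for Sparse Discrete Autoregressive Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pandit, Sahraee-Ardakan, Amini, Rangan and Fletcher bounded the error of ℓ₁-regularized M-estimators for discrete multivariate autoregressive processes with any number of lags. We give a short proof whose only imported concentration result is the Azuma–Hoeffding inequality. The inequality is applied to each entry of the gradient and each entry of the Gram matrix, so no covering argument or mixing matrix is needed. We keep the original estimator, regularization parameter and dependence constant, and lower the required sample size from cubic to quadratic in the sparsity. The published statement needs corrections to two hypotheses and to the approximation term, and we explain each of them.**

***Index Terms*—Autoregressive processes, high-dimensional time series, martingale inequalities, restricted strong convexity, sparse estimation.**

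## I. Introduction

In a generalized linear autoregression, each coordinate of a time series $x^t\in\mathbb R^N$ sees the past only through a linear function of the last $p$ states. The simplest version is

$$x_i^t\mid\text{past}\ \sim\ \mathbb Q_i\big(\cdot\mid f_i(\langle\Theta_i^*,\mathbf X^{t-1}\rangle)\big),\qquad \mathbf X^{t-1}=[x^{t-1}\ \cdots\ x^{t-p}],$$

with known $\mathbb Q_i$ and $f_i$. When the unknown matrices $\Theta_i^*$ are nearly sparse, one hopes to recover them from a trajectory much shorter than the number of parameters.

Pandit *et al.* [1, Th. 1] give such a guarantee for ℓ₁-regularized M-estimators and bounded discrete data. The obstacle is that the design is built from overlapping windows of one dependent, non-Gaussian trajectory. Its quadratic form must be bounded below in infinitely many directions at once. This article obtains that bound from an elementary estimate for the product of two samples.

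### A. Key Contributions

The proof in [1] has three layers, and we replace each by a direct calculation.

1. *Concentration.* The original applies the inequality of Kontorovich and Ramanan [3], and controls its mixing matrix through an augmented Markov chain. We bound the martingale increments of one product $x_j^tx_k^{t'}$ and add them up.
2. *Uniformity.* The original discretizes a cone-like set using entropy numbers of convex hulls. We take a union bound over the entries of one matrix.
3. *Estimation error.* The original invokes the general theory of [4]. We use the first-order optimality condition.

The second change also saves a factor of the sparsity in the sample size. Whether the cubic dependence could be improved was left open in [1, Sec. III-A].

Three points in the published statement need attention. Its assumptions on the loss conflict if they are imposed on the whole real line. Its conclusion fails for degenerate dictionaries. Finally, one approximation term carries a factor $\lambda_n$ that comes from an invalid step. We prove the corrected theorem in full. We also recover the printed inequality for exactly sparse parameters and under explicit conditions for approximately sparse ones. In the remaining cases we obtain it with one coefficient enlarged. Section III-A gives the details.

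### B. Previous Work

The theorem of [1] extends the Bernoulli case treated in [2]. Hall *et al.* [5] had earlier handled one lag by martingale and covering arguments, also with a sample size cubic in the row sparsity.

The ingredients used here are known. Van de Geer and Bühlmann [6] pass from entrywise closeness of Gram matrices to restricted eigenvalues, and Kock and Callot [7] do so for vector autoregressions. The closest precedent for discrete data is Ost and Reynaud-Bouret [8]. They control Gram matrices of binary chains with a dictionary, assuming a Kalikow-type decomposition of the transition probabilities.

Contraction of oscillations by a Markov kernel goes back to Dobrushin [9]. Applying Azuma's inequality to martingale projections of a dependent sum is standard; see [10] and [3]. Lemma 1 below is the spectral argument of [11] and [1, Lemma 4], and the deterministic step is a version of the usual Lasso calculation [12], [4]. Our contribution is to show that these tools suffice under the contraction hypothesis of [1], with exactly its constant $G$.

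Section II sets up the model, and Section III states the result. Section IV derives it from a lower bound on a quadratic form. Section V reduces that bound to a scalar concentration inequality, which Section VI proves.

*Notation:* For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is its inner product. We put $\operatorname{osc}g=\sup g-\inf g$. Total variation distance takes values in $[0,1]$.

## II. Models and Methods

### A. The Process

Let $\mathcal X=\prod_{i=1}^N\mathcal X_i$, where each $\mathcal X_i\subseteq[-B,B]$ is countable, and let $\mathcal X^{\times p}$ be the set of matrices with $p$ columns from $\mathcal X$. A known dictionary $\mathbf D=(D_{a\ell})\in\mathbb R^{p\times L}$ turns the history into features

$$Z^t:=\mathbf X^{t-1}\mathbf D\in\mathbb R^{N\times L}.$$

Write $\mathcal F_r=\sigma(x^t:t\le r)$ and $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r]$. Given $\mathcal F_{t-1}$, the coordinates of $x^t$ are independent, with

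$$x_i^t\sim\mathbb Q_i\big(\cdot\mid f_i(\langle\Theta_i^*,Z^t\rangle)\big).\tag{1}$$

We understand the stationary model of [1] to obey (1) at all $t\in\mathbb Z$, so that the $p$ initial samples also come from the model. We observe $x^{1-p},\dots,x^n$.

For $z\in\mathcal X^{\times p}$, let $\mathbb P_z$ be the law of $\mathbf X^{t+p}$ when (1) is run from $\mathbf X^t=z$. As in [1, eq. (11)], we require

$$\tau:=\sup_{z,y}\|\mathbb P_z-\mathbb P_y\|_{\rm TV}<1.\tag{2}$$

### B. Regularized M-Estimation

Given losses $\mathcal L_{it}:\mathcal X_i\times\mathbb R\to\mathbb R$, let $\widehat\Theta_i$ be any minimizer over $\mathbb R^{N\times L}$ of

$$\mathcal L_i(\beta)+\lambda_n\|\beta\|_1,\qquad \mathcal L_i(\beta):=\frac1n\sum_{t=1}^n\mathcal L_{it}\big(x_i^t;\langle\beta,Z^t\rangle\big).\tag{3}$$

## III. Main Results

Fix integers $s_i\ge1$, and let $\omega_i$ be the ℓ₁ distance from $\Theta_i^*$ to the set of matrices with at most $s_i$ nonzero entries. Let $V_i=\{\langle\Theta_i^*,z\mathbf D\rangle:z\in\mathcal X^{\times p}\}$ be the range of the true linear predictor. Our hypotheses are as follows.

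**(A1)** The process is wide-sense stationary, and its spectral density satisfies, for some $C_{\mathcal X}>0$ and all $\nu$,
$$\mathcal S(\nu):=\sum_{k\in\mathbb Z}\operatorname{Cov}(x^t,x^{t-k})e^{-\mathrm i\nu k}\succeq C_{\mathcal X}^2I.$$

**(A2)** Each $\mathcal L_{it}(u;\cdot)$ is twice differentiable, with $\partial_v^2\mathcal L_{it}(u;v)\ge\kappa_i>0$.

**(A3)** For $v\in V_i$, we have $|\partial_v\mathcal L_{it}(u;v)|\le C_{\mathcal L}$ for all $u\in\mathcal X_i$, and $\mathbb E\,\partial_v\mathcal L_{it}(U;v)=0$ when $U\sim\mathbb Q_i(\cdot\mid f_i(v))$. Here $C_{\mathcal L}>0$.

**(A4)** $\mathbf D^\top\mathbf D\succeq I$.

Fix a nonempty $\mathcal U\subseteq[N]$. Put $C_{\mathbf D}=\max_\ell\sum_a|D_{a\ell}|$ and

$$b=BC_{\mathbf D},\qquad \mu=C_{\mathcal X}^2,\qquad d=NL,\qquad M=|\mathcal U|\,d.$$

Thus $\|Z^t\|_\infty\le b$. We assume $d\ge2$, since the probability bound of [1] is empty for $d=1$. The remaining constants are those of [1]:

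$$G=64b^4\Big(1+\frac{p^2\tau^2}{(1-\tau)^2}\Big),\qquad \underline\kappa=\frac\mu8\min_{i\in\mathcal U}\kappa_i,\qquad\overline\kappa=\max_{i\in\mathcal U}\kappa_i,$$

together with $s_{\max}=\max_{i\in\mathcal U}s_i$ and $s_+=\sum_{i\in\mathcal U}s_i$.

**Theorem 1:** Assume (1), (2) and (A1)–(A4). Fix $c_1>2$, and let

$$\lambda_n=2bC_{\mathcal L}\sqrt{\frac{c_1\log M}{n}},\qquad 0<\delta\le\frac{\mu}{256\,s_{\max}}.$$

With probability at least $1-2M^{1-9c_1/8}-2d^2e^{-n\delta^2/G}$, all minimizers of (3) satisfy

$$\|\widehat\Theta_i-\Theta_i^*\|_F^2\le\frac{s_i\lambda_n^2}{4\underline\kappa^2}+\frac{\lambda_n\omega_i+64\,\delta\kappa_i\omega_i^2}{\underline\kappa}\qquad\text{for every }i\in\mathcal U.\tag{4}$$

A choice of $\delta$ puts this in the form of [1, Th. 1].

**Corollary 1:** In the setting of Theorem 1, let $c=c_1/2-1$ and suppose that

$$n\ge K\frac{G}{C_{\mathcal X}^6}s_{\max}^3\log(NL),\qquad K=2^{18}\max(1,C_{\mathcal X}^6).\tag{5}$$

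With probability at least $1-(NL)^{-s_{\max}/C_{\mathcal X}^2}-(|\mathcal U|NL)^{-c}$, both of the following hold:

$$\sum_{i\in\mathcal U}\|\widehat\Theta_i-\Theta_i^*\|_F^2\le\frac{9s_+\lambda_n^2}{\underline\kappa^2}+\frac1{\underline\kappa}\sum_{i\in\mathcal U}\Big(4\lambda_n\omega_i+\overline\kappa\,\frac{\omega_i^2}{s_i}\Big),\tag{6}$$

$$\sum_{i\in\mathcal U}\|\widehat\Theta_i-\Theta_i^*\|_F^2\le\frac{9s_+\lambda_n^2}{\underline\kappa^2}+\frac{\lambda_n}{\underline\kappa}\sum_{i\in\mathcal U}(1+\Gamma_i)\,\omega_i,\tag{7}$$

where $\Gamma_i:=64\sqrt G\,\kappa_i\omega_i/(bC_{\mathcal L})$.

### A. Remarks on Theorem 1

These remarks compare the result with [1]. None is used in the proof.

a) *Range of Assumption (A3):* A function whose second derivative is at least $\kappa_i$ cannot have a bounded derivative on $\mathbb R$. If (A3) is imposed for all real $v$, the theorem is therefore vacuous. We impose it only on $V_i$, which is a weaker hypothesis.

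In this form it is compatible with (A2). For example, let $\mathbb Q_i(\cdot\mid z)$ be the law on $\{\pm1\}$ with mean $z$, let $f_i$ clip to $[-\frac12,\frac12]$, and suppose $\|\Theta_i^*\mathbf D^\top\|_1\le\frac12$. The loss $\frac12(u-v)^2$ then satisfies both assumptions.

b) *Role of the Dictionary:* Assumption (A4) is absent from [1], but the theorem is false without some such condition. In the preceding example take $N=p=1$, $\mathbf D=[1\ \ 1]$, $\Theta_1^*=(1,-1)$ and $s_1=2$. The data are independent fair signs, so $C_{\mathcal X}=1$, $\tau=0$ and $\omega_1=0$. The loss depends only on the sum of the two coefficients, so a minimizer never gives them opposite signs. Its squared error is at least $1$ for every $n$, while the claimed bound tends to zero.

Assumption (A4) holds for the identity dictionary and, after rescaling, for any linearly independent filters. The proofs of Theorem 1 and Corollary 1 use (A1) and (A4) only to obtain the population bound asserted in [1, Lemma 4]. They therefore apply whenever that assertion is true.

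c) *The Approximation Term:* The printed bound [1, eq. (13)] is (6) with the term $\overline\kappa\omega_i^2/s_i$ multiplied by $\lambda_n$. This factor comes from the deterministic step [1, eq. (28)], quoted there from [4], which multiplies the tolerance in restricted strong convexity by $\lambda_n$.

That step is invalid. Take one parameter $\theta^*=1$, the zero loss and the empty support. The cone-like set is $[-4,4]$, on which restricted strong convexity holds with curvature $1$ and tolerance $16$. Every $\lambda_n>0$ is admissible and gives $\widehat\theta=0$, so the step would yield $1\le36\lambda_n$ for all $\lambda_n>0$. With the factor removed, the argument of [1] leads to (6).

Bound (7) nevertheless implies the printed inequality whenever all $\Gamma_i\le3$. This includes exact sparsity, where $\Gamma_i=0$. The Appendix shows that the hypotheses always give

$$\Gamma_i\le\frac{8G}{C_{\mathcal X}^4\sqrt p}.\tag{8}$$

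Hence, in the regime $G\lesssim1\lesssim C_{\mathcal X}$ emphasized in [1], the printed inequality holds up to a constant for all $p$, and exactly for large $p$. When some $\Gamma_i>3$, we obtain the coefficient $1+\Gamma_i$ in place of the printed $4$. We neither prove nor disprove the printed coefficient in that case.

d) *Scaling With Sparsity:* Take $\delta=\mu/(256s_{\max})$. The last failure probability in Theorem 1 is at most $\eta$ once

$$n\ge2^{16}\frac{G}{C_{\mathcal X}^4}s_{\max}^2\log\frac{2d^2}{\eta}.$$

Quadratic dependence on the sparsity thus suffices. The third power in (5) serves only to make the failure probability exponentially small in $s_{\max}$.

e) *The Constant $K$:* It is absolute when $C_{\mathcal X}\le1$, which is automatic if $B\le1$. The argument in [1] also restricts large $C_{\mathcal X}$, through the condition $s_i\gtrsim C_{\mathcal X}^2$ in its Lemma 6. Under that condition, (7) holds with an absolute $K$: use $\delta_0=\mu/(256s_{\max})$ in the proof of Corollary 1.

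## IV. Proof of Theorem 1

We use the Azuma–Hoeffding inequality [13] in the following form. If $\xi_1,\dots,\xi_m$ are martingale differences with $|\xi_r|\le\alpha_r$ almost surely, for constants $\alpha_r$, then for $y>0$,

$$\mathbb P\Big(\Big|\sum_r\xi_r\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2\sum_r\alpha_r^2}\Big).\tag{9}$$

Define $\mathcal E(\beta)=\frac1n\sum_{t=1}^n\langle\beta,Z^t\rangle^2$. The next statement is proved in Section V.

**Proposition 1:** For any $\delta>0$, with probability at least $1-2d^2e^{-n\delta^2/G}$,

$$\mathcal E(\beta)\ge\mu\|\beta\|_F^2-\delta\|\beta\|_1^2\qquad\text{for all }\beta\in\mathbb R^{N\times L}.\tag{10}$$

*Proof of Theorem 1:* The entries of $n\nabla\mathcal L_i(\Theta_i^*)$ are

$$\sum_{t=1}^n\partial_v\mathcal L_{it}\big(x_i^t;\langle\Theta_i^*,Z^t\rangle\big)Z^t_{j\ell}.$$

Since $Z^t$ is $\mathcal F_{t-1}$-measurable, (A3) makes the summands martingale differences bounded by $bC_{\mathcal L}$. By (9) and a union bound over $M$ entries,

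$$\max_{i\in\mathcal U}\|\nabla\mathcal L_i(\Theta_i^*)\|_\infty\le\tfrac34\lambda_n\tag{11}$$

except with probability $2M^{1-9c_1/8}$. Assume from now on that (10) and (11) hold.

Fix $i\in\mathcal U$, and put $\Delta=\widehat\Theta_i-\Theta_i^*$ and $R=\sqrt{s_i}\|\Delta\|_F+\omega_i$. Let $S$ be the support of a best $s_i$-sparse approximation to $\Theta_i^*$. The triangle inequality on $S$ and on its complement gives

$$\|\Theta_i^*\|_1-\|\widehat\Theta_i\|_1\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1+2\omega_i\le2R-\|\Delta\|_1.$$

By optimality, $-\nabla\mathcal L_i(\widehat\Theta_i)$ is a subgradient of $\lambda_n\|\cdot\|_1$ at $\widehat\Theta_i$. Using (A2) first, and then this fact with (11), we get

$$\begin{aligned}0\le\kappa_i\mathcal E(\Delta)&\le\langle\nabla\mathcal L_i(\widehat\Theta_i)-\nabla\mathcal L_i(\Theta_i^*),\Delta\rangle\\&\le\lambda_n\big(\|\Theta_i^*\|_1-\|\widehat\Theta_i\|_1\big)+\tfrac34\lambda_n\|\Delta\|_1\\&\le\lambda_n\big(2R-\tfrac14\|\Delta\|_1\big).\end{aligned}$$

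Therefore $\kappa_i\mathcal E(\Delta)\le2\lambda_nR$ and $\|\Delta\|_1^2\le64R^2\le128(s_i\|\Delta\|_F^2+\omega_i^2)$. Insert both bounds in (10). Since $128\delta s_i\le\mu/2$ and $\kappa_i\mu/2\ge4\underline\kappa$,

$$4\underline\kappa\|\Delta\|_F^2\le2\lambda_n\sqrt{s_i}\|\Delta\|_F+2\lambda_n\omega_i+128\,\delta\kappa_i\omega_i^2.$$

The first term on the right is at most $2\underline\kappa\|\Delta\|_F^2+s_i\lambda_n^2/(2\underline\kappa)$. Rearranging gives (4). ∎

*Proof of Corollary 1:* Take $\delta=\min(\delta_0,\delta_1)$, where

$$\delta_0=\frac{\min(1,\mu)}{256\,s_{\max}},\qquad\delta_1=\frac{\sqrt G\,\lambda_n}{bC_{\mathcal L}},$$

and sum (4) over $\mathcal U$. Then $\delta\le\delta_0$ gives (6), and $\delta\le\delta_1$ gives (7). By (5) and the definition of $\lambda_n$,

$$\frac{n\delta_0^2}{G}\ge4s_{\max}\max(1,\mu^{-1})\log d\ge\Big(3+\frac{s_{\max}}\mu\Big)\log d,\qquad\frac{n\delta_1^2}G=4c_1\log M.$$

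As $2\le d\le M$, the failure probability is at most

$$d^{-s_{\max}/\mu}+2M^{1-9c_1/8}+2M^{2-4c_1}.$$

Since $c_1>2$, the last two terms add up to at most $(2^{-1/4}+2^{-5})M^{-c}\le M^{-c}$. ∎

## V. Restricted Strong Convexity: Proof of Proposition 1

Regard $\beta$ and $Z^t$ as vectors in $\mathbb R^d$. Then $\mathcal E(\beta)=\beta^\top\widehat\Sigma\beta$, where $\widehat\Sigma=\frac1n\sum_{t=1}^nZ^t(Z^t)^\top$. We need one fact about the mean of this matrix and one about its entries.

**Lemma 1 (Population Bound):** For all $\beta$ and $t$, $\operatorname{Var}\langle\beta,Z^t\rangle\ge\mu\|\beta\|_F^2$.

*Proof:* Let $\gamma_1,\dots,\gamma_p$ be the columns of $\beta\mathbf D^\top$, so that $\langle\beta,Z^t\rangle=\sum_a\gamma_a^\top x^{t-a}$. Put $h(\nu)=\sum_a\gamma_ae^{\mathrm i\nu a}$. The covariances are the Fourier coefficients of $\mathcal S$. Hence (A1), Parseval's identity and (A4) give

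$$\operatorname{Var}\langle\beta,Z^t\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h(\nu)^*\mathcal S(\nu)h(\nu)\,d\nu\ge\mu\|\beta\mathbf D^\top\|_F^2\ge\mu\|\beta\|_F^2.\qquad∎$$

**Lemma 2 (Entrywise Concentration):** Each entry of $\widehat\Sigma-\mathbb E\widehat\Sigma$ exceeds $\delta$ in absolute value with probability at most $2e^{-n\delta^2/G}$.

Lemma 2 is proved in Section VI. A union bound over the $d^2$ entries shows that $\|\widehat\Sigma-\mathbb E\widehat\Sigma\|_\infty\le\delta$ with the probability stated in Proposition 1. On that event, for every $\beta$,

$$\mathcal E(\beta)\ge\beta^\top(\mathbb E\widehat\Sigma)\beta-\delta\|\beta\|_1^2\ge\mu\|\beta\|_F^2-\delta\|\beta\|_1^2,$$

where the last step is Lemma 1. This proves Proposition 1. ∎

## VI. Concentration Under Dependence: Proof of Lemma 2

Set $w_k=0$ for $k<0$, $w_0=1$, and $w_k=\tau^{\lceil k/p\rceil}$ for $k\ge1$. Then

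$$W:=\sum_{k\in\mathbb Z}w_k=1+\frac{p\tau}{1-\tau},\qquad 32b^4W^2\le G.$$

**Lemma 3 (Forgetting the Past):** Let $Y$ be a function of $(x^t,\dots,x^{t'})$, where $t\le t'$, with $|Y|\le A$. For $r\le t$, both $|\mathbb E_rY-\mathbb E_{r-1}Y|$ and $|\mathbb E_rY-\mathbb EY|$ are at most $2Aw_{t-r}$ almost surely.

*Proof:* It suffices to place $\mathbb E_rY$ in a deterministic closed interval of length $2Aw_{t-r}$, because its averages $\mathbb E_{r-1}Y$ and $\mathbb EY$ then lie in the same interval. For $r=t$, take $[-A,A]$.

For $r<t$, let $m=\lceil(t-r)/p\rceil$. The block $\mathbf X^{r+mp}$ contains $x^t$, so $Y$ depends only on this block and later samples. By the Markov property, $\mathbb E_{r+mp}Y=g(\mathbf X^{r+mp})$ for some $g$ with $|g|\le A$. Thus

$$\mathbb E_rY=(P^mg)(\mathbf X^r),\qquad\text{where }(Pg)(z):=\int g\,d\mathbb P_z.$$

By (2), each application of $P$ multiplies the oscillation by at most $\tau$. Hence $\operatorname{osc}(P^mg)\le2A\tau^m$. ∎

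*Proof of Lemma 2:* We claim that for all $t,t',r\in\mathbb Z$,

$$\big|(\mathbb E_r-\mathbb E_{r-1})(x_j^tx_k^{t'})\big|\le2B^2(w_{t-r}+w_{t'-r}).\tag{12}$$

By symmetry, assume $t\le t'$.

- If $r\le t$, apply Lemma 3 to the product.
- If $t<r\le t'$, the factor $x_j^t$ is $\mathcal F_{r-1}$-measurable. Take it outside and apply Lemma 3 to $x_k^{t'}$.
- If $r>t'$, the left side is zero.

An entry of $n\widehat\Sigma$ has the form

$$H=\sum_{a,a'=1}^pD_{a\ell}D_{a'\ell'}\sum_{t=1}^nx_j^{t-a}x_k^{t-a'}.$$

By (12), $|\mathbb E_rH-\mathbb E_{r-1}H|\le\alpha_r$, where

$$\alpha_r:=2B^2\sum_{a,a'=1}^p|D_{a\ell}D_{a'\ell'}|\sum_{t=1}^n(w_{t-a-r}+w_{t-a'-r}).$$

Summing over $t$ gives $\alpha_r\le4b^2W$. Summing first over $r$ gives $\sum_{r\in\mathbb Z}\alpha_r\le4nb^2W$. Therefore

$$\sum_r\alpha_r^2\le16nb^4W^2\le nG/2.$$

Since $\mathbb E_nH=H$, inequality (9) yields

$$\mathbb P\big(|H-\mathbb E_{r_0}H|>n\delta\big)\le2e^{-n\delta^2/G}\qquad\text{for every }r_0<n.$$

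By Lemma 3, $\mathbb E_{r_0}H\to\mathbb EH$ almost surely as $r_0\to-\infty$. Fatou's lemma gives the same bound for $\mathbb P(|H-\mathbb EH|>n\delta)$. ∎

## VII. Discussion

The error bound rests on two families of scalar martingales, one for the gradient and one for the Gram matrix. Long lags cause little difficulty because each product in the Gram matrix involves only two times, however far apart they are. This is why (12) has two terms, and why $p$ enters the concentration bound only through $p\tau/(1-\tau)$.

Two questions remain. The entrywise method needs accuracy of order $1/s_{\max}$, so it does not reach a sample size linear in the sparsity. It also does not decide whether the factor $1+\Gamma_i$ in (7) can always be replaced by an absolute constant. Progress on both would follow from a version of (10) in which $\delta$ decays like $(\log d)/n$.

## Appendix: Proof of (8)

This estimate is used only for the comparison in Remark c). Fix $i$ and $t$, put $v(z)=\langle\Theta_i^*,z\mathbf D\rangle$, and let $U_z\sim\mathbb Q_i(\cdot\mid f_i(v(z)))$.

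Suppose $v(z)\ge v(y)$, and let $g(u)=\partial_v\mathcal L_{it}(u;v(z))$. By (A2) and (A3),

$$|g|\le C_{\mathcal L},\qquad\mathbb Eg(U_z)=0,\qquad\mathbb Eg(U_y)\ge\kappa_i\big(v(z)-v(y)\big).$$

The laws of $U_z$ and $U_y$ are corresponding marginals of $\mathbb P_z$ and $\mathbb P_y$, so they are within $\tau$ in total variation. It follows that $\kappa_i\operatorname{osc}v\le2C_{\mathcal L}\tau$.

Next, write $v=\sum_jv_j$, where $v_j$ is the contribution of row $j$ of $\Theta_i^*$, denoted $\Theta_{ij}^*$. Each $v_j$ depends only on row $j$ of $z$, and the rows range over a product set, so $\operatorname{osc}v=\sum_j\operatorname{osc}v_j$. An oscillation is at least twice a standard deviation. Lemma 1 therefore gives

$$\operatorname{osc}v\ge2C_{\mathcal X}\sum_j\|\Theta_{ij}^*\|_2\ge\frac{2C_{\mathcal X}\|\Theta_i^*\|_1}{\sqrt L}\ge\frac{2C_{\mathcal X}\,\omega_i}{\sqrt L}.$$

Combining the two bounds yields $\Gamma_i\le64\tau\sqrt{GL}/(bC_{\mathcal X})$. Finally, $L\le p$ by (A4), $8b^2p\tau\le\sqrt G$ by the definition of $G$, and $C_{\mathcal X}\le b$ by Lemma 1 applied to a single feature. These give (8). ∎

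## References

[1] P. Pandit, M. Sahraee-Ardakan, A. A. Amini, S. Rangan, and A. K. Fletcher, "Generalized autoregressive linear models for discrete high-dimensional data," *IEEE J. Sel. Areas Inf. Theory*, 2020, doi: 10.1109/JSAIT.2020.3041714.

[2] P. Pandit, M. Sahraee-Ardakan, A. A. Amini, S. Rangan, and A. K. Fletcher, "High-dimensional Bernoulli autoregressive process with long-range dependence," 2019, arXiv:1903.09631.

[3] L. Kontorovich and K. Ramanan, "Concentration inequalities for dependent random variables via the martingale method," *Ann. Probab.*, vol. 36, no. 6, pp. 2126–2158, 2008.

[4] S. N. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu, "A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers," *Stat. Sci.*, vol. 27, no. 4, pp. 538–557, 2012.

[5] E. C. Hall, G. Raskutti, and R. M. Willett, "Learning high-dimensional generalized linear autoregressive models," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, pp. 2401–2422, 2019.

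[6] S. A. van de Geer and P. Bühlmann, "On the conditions used to prove oracle results for the Lasso," *Electron. J. Stat.*, vol. 3, pp. 1360–1392, 2009.

[7] A. B. Kock and L. Callot, "Oracle inequalities for high dimensional vector autoregressions," *J. Econometrics*, vol. 186, no. 2, pp. 325–344, 2015.

[8] G. Ost and P. Reynaud-Bouret, "Sparse space-time models: Concentration inequalities and Lasso," *Ann. Inst. H. Poincaré Probab. Stat.*, vol. 56, 2020, arXiv:1807.07615.

[9] R. L. Dobrushin, "Central limit theorem for nonstationary Markov chains. I," *Theory Probab. Appl.*, vol. 1, no. 1, pp. 65–80, 1956.

[10] J. Dedecker, F. Merlevède, M. Peligrad, and S. Utev, "Moderate deviations for stationary sequences of bounded random variables," *Ann. Inst. H. Poincaré Probab. Stat.*, vol. 45, 2009, arXiv:0711.3924.

[11] S. Basu and G. Michailidis, "Regularized estimation in sparse high-dimensional time series models," *Ann. Stat.*, vol. 43, no. 4, pp. 1535–1567, 2015.

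[12] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Stat.*, vol. 37, no. 4, pp. 1705–1732, 2009.

[13] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, no. 3, pp. 357–367, 1967.
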